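# The Value of Fluence Weight Modulation in VMAT: An Exact Ratio to Constant-Weight Arcs, and an Approximation Threshold under Zero Dose Limits

Claude

*Autonomous unpublished manuscript*

In the VMAT model of Akartunalı, Mak-Hau and Tran, the leaves of an $n$-column collimator move at most $\delta$ columns between control points, while the fluence weight lies in $[0,\bar M]$ and changes by at most $\Delta\le\bar M$. We ask how much is gained by varying the weight, and how much of this gain can be found in polynomial time. Both answers depend on the single number
$$\kappa=\frac{\Delta}{\bar M}\left\lfloor\frac{n-1}{2\delta}\right\rfloor .$$
We prove three main results. i. The fluence of every plan is reproduced exactly by constant-weight arcs of total weight at most $(1+\kappa)\bar M$. This factor is best possible for every machine, given at least two control points. Hence one minimum cut approximates any linear fluence objective over the machinery constraints within $1+\kappa$. ii. When target dose is maximized subject to zero dose on the organs at risk, and $\kappa$ is bounded, the ratio $\max\{1,\kappa+\frac12\}+\varepsilon$ is achievable in polynomial time. iii. For every rational $\kappa>\frac12$, achieving a constant ratio below $\kappa+\frac12$ for that problem is NP-hard, when interdigitation is forbidden and $n/\delta$ and $\bar M/\Delta$ are part of the input.

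*Key words:* OR in medicine; VMAT; Polyhedral analysis; Minimum cut; Approximation algorithms; Hardness of approximation.

---

## 1. Introduction

In volumetric-modulated arc therapy (VMAT), a radiation source travels around the patient while a multi-leaf collimator (MLC) shapes the beam. A plan specifies an aperture and a fluence weight at each control point of the arc. Neither can change abruptly, since the leaves have a maximum speed and the weight has a maximum rate of change.

Akartunalı, Mak-Hau and Tran [1] include both limits in a mixed-integer program that chooses weights and apertures simultaneously. Letting the weight vary makes the dose bilinear, and their linearization and most of their valid inequalities deal with this product. It is natural to ask what the variable weight is worth.

The machine has two ways of withholding radiation. Closing the whole field takes about $n/(2\delta)$ control points, and ramping the weight down takes $\bar M/\Delta$. The number $\kappa$ is the ratio of these two times, up to rounding. We show that it measures exactly how far the first mechanism falls short of simulating the second.

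### 1.1 Earlier work on constant and variable dose rates

Superimposed arcs were proposed by Yu [18], and graph algorithms for sequencing them appear in [9]. Palma et al. [12] compare constant and variable dose rates on prostate cases. Tang, Earl and Yu [16] convert variable-rate plans into constant-rate plans by shifting the apertures in angle, which perturbs the dose. Peng et al. [14] optimize constant-rate plans heuristically. These comparisons are empirical, and we know of no earlier worst-case ratio in terms of the machine limits.

For the joint optimization, [1] gives Lagrangian bounds and heuristics, [10] gives a column generation heuristic, and [13] obtains a convex model by restricting the leaves to sliding windows. We are not aware of a multiplicative guarantee for these methods relative to all machinery-feasible plans.

At a single beam angle, the least total weight needed to deliver a row is its sum of positive gradients [3]. Kalinowski [6] extends this to a longest-path formula under interleaf constraints. Craft and Bortfeld [4] apply the sum angle by angle to bound the delivery time of an arc. Our decomposition carries the longest-path idea over to paths that move between control points.

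We also use the minimum-cut treatment of closure problems [15] and of surfaces with bounded slope [17], and Baker's shifting technique [2]. The hardness proof starts from the hypergraph result of [5]. Its barriers are inspired by the encoding of hitting sets as label cuts (see [19]).

### 1.2 Contributions of this paper

1. We show that the exact ratio between the convex hull of all plans and that of the constant-weight plans is $1+\kappa$, given at least two control points (Proposition 3.2). This yields a compact relaxation of the machinery constraints with gap at most $1+\kappa$. The LP relaxation and the three Lagrangian schemes of [1], applied to those constraints, have unbounded gap at fixed $\kappa$ (Proposition 3.3).

2. For arbitrary lower and upper dose limits, one linear program either certifies that no plan exists or returns dose-feasible constant-weight arcs of total weight at most $(1+\kappa)\bar M$ (Proposition 4.1). The number of arcs may be large.

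3. For maximizing target dose under zero limits on the organs at risk, with interleaf constraints and a fixed rational $\kappa$, the polynomial-time approximation threshold is exactly $\max\{1,\kappa+\frac12\}$ unless P = NP (Propositions 4.2 and 5.1). For linear objectives of arbitrary sign and $\kappa>\frac12$, we place the threshold between $\kappa+\frac12$ and $\kappa+1$. The hard instances use artificial dose coefficients and let $n/\delta$ and $\bar M/\Delta$ grow.

### 1.3 Organization of the paper

Section 2 states the model. Section 3 compares the two convex hulls, Section 4 gives the algorithms, and Section 5 gives the lower bounds. Section 6 concludes. The appendix proves a weaker lower bound for collimators that allow interdigitation.

## 2. The Model

### 2.1 Notation and Problem Description

Let:

- $I=\{1,\dots,m\}$ and $J=\{1,\dots,n\}$ index the MLC rows and columns;
- $K$ be an interval of integers indexing the control points, the last not being linked to the first;
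- $\delta\ge1$ be the integer leaf travel limit;
- $\bar M$ be the maximum weight and $\Delta$ the maximum weight change, with $0<\Delta\le\bar M$;
- $q=\bar M/\Delta$, $\ \tau=\lfloor (n-1)/(2\delta)\rfloor$ and $\kappa=\tau/q$.

A *trajectory* consists of leaf positions $\ell_i^k,r_i^k\in\{0,\dots,n\}$ such that
$$\ell_i^k\le r_{i'}^k\qquad\text{whenever }|i-i'|\le1,\tag{1}$$
$$|\ell_i^{k+1}-\ell_i^k|\le\delta,\qquad |r_i^{k+1}-r_i^k|\le\delta.\tag{2}$$
The cases $i\ne i'$ of (1) are the interleaf constraints. Beamlet $(i,j,k)$ is open if $\ell_i^k<j\le r_i^k$, so our $r$ is one less than the right-leaf index of [1]. We write $t_{ij}^k\in\{0,1\}$ for the indicator of being open, and $T$ for the set of vectors $t$ arising from trajectories. Note that $0\in T$.

A *plan* is a trajectory together with weights $z^k\in[0,\bar M]$ satisfying $|z^{k+1}-z^k|\le\Delta$. Its *fluence* $\bar z=z\circ t$ has entries $\bar z_{ij}^k=z^kt_{ij}^k$, and voxel $v$ receives the dose $d_v=\sum D_{ijv}^k\bar z_{ij}^k$, where $D\ge0$. Let $X$ be the set of fluences of plans, and put
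$$P=\operatorname{conv}X,\qquad P^0=\bar M\operatorname{conv}T.$$

We study three problems.

**(LIN)** Maximize $c\cdot\bar z$ over $X$, where $c$ has arbitrary signs. This is the subproblem left when the dose limits are dualized under a linear dose objective.

**(ZERO)** Given $c\ge0$ and a set $B$ of *blocked* beamlets, maximize $c\cdot\bar z$ over $X$ subject to $\bar z=0$ on $B$. This is the third objective of [1], total target dose under hard limits for the organs at risk, when those limits are zero. The set $B$ consists of the beamlets that reach an organ at risk.

**(LOAD)** Find $\bar z_p\in X$ and multipliers $\mu_p\ge0$ such that $\sum_p\mu_p\bar z_p$ satisfies given limits $L_v\le d_v\le U_v$, and the *load* $\sum_p\mu_p$ is minimum. A feasible solution of the model of [1] is a solution of load one.

Sections 3 and 4 hold with or without the interleaf constraints, with the same proofs.

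### 2.2 The Formulation for Fixed Weights

Let $F_{ij}^k$ indicate that $\ell_i^k<j$, and let $G_{ij}^k$ indicate that $r_i^k<j$, so that $t=F-G$. Up to complementation, these are the variables of Langer et al. [8]. Impose the following wherever the indices exist:
$$0\le G_{ij}^k\le F_{i'j}^k\le1\qquad(|i-i'|\le1),\tag{3}$$
$$F_{ij}^k\le F_{i,j+1}^k,\qquad F_{ij}^k\le F_{i,j+\delta}^{k\pm1},\qquad\text{and likewise for }G.\tag{4}$$
The next statement is a standard closure argument [15, 17].

**Proposition 2.1** *The set $\operatorname{conv}T$ is the image of (3)–(4) under $t=F-G$. One minimum cut maximizes a linear function over $T$, also when a given set of beamlets must be closed.*

*Proof.* In a binary solution, the first inequality of (4) says that $F_{i\cdot}^k$ encodes a position $\ell_i^k$. The second says that $\ell_i^{k\pm1}\le\ell_i^k+\delta$, which is automatic if $\ell_i^k+\delta\ge n$. The same applies to $G$, and (3) expresses (1). Thus the binary solutions are the trajectories.

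Apart from the bounds, every constraint compares two variables, and so does the constraint $F_{ij}^k\le G_{ij}^k$ that closes a beamlet. Hence a fractional solution is the average of its level sets, all of which are feasible, and linear optimization is a maximum closure problem. □

## 3. Polyhedral Analysis

### 3.1 Replacing Weight Changes by Leaf Motion

**Definition 3.1** A *window* is a sequence of integer pairs $a^k\le b^k$, $k\in K$, in which $a^k$ and $b^k$ change by at most $\delta$ between consecutive control points. *Restricting* $t$ to the window means setting $t_{ij}^k$ to zero unless $a^k<j\le b^k$.

**Lemma 3.1** *The restriction of any $t\in T$ to a window belongs to $T$.*

*Proof.* Truncating $a^k$ and $b^k$ to $[0,n]$ gives a window with the same columns, so assume this has been done. Replace every leaf position $x$ at control point $k$ by $\operatorname{med}(a^k,x,b^k)$. This map is nondecreasing in $x$, so (1) is preserved. A median changes by at most $\delta$ when each argument does, so (2) is preserved.

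For $a^k<j\le b^k$, the new position is less than $j$ exactly when the old one is. All other columns are closed. □

Let $h=\lfloor(n-1)/\delta\rfloor$. A *walk* is a sequence of control points in which consecutive terms differ by at most one. For $z\ge0$, define
$$\Phi(z)=\max_{\text{walks }k_0,\dots,k_h}\Big(z^{k_0}+\sum_{s=1}^h\big(z^{k_s}-z^{k_{s-1}}\big)^+\Big).\tag{5}$$

**Proposition 3.1** *For every $z\ge0$ and $t\in T$, we have $z\circ t\in\Phi(z)\operatorname{conv}T$. If $t$ is fully open, no smaller nonnegative factor is possible.*

*Proof.* Let $f_s(k)$ be the largest value of the expression in (5) over walks with $s$ steps that end at $k$, and let $g_s(k)=f_s(k)-z^k$. Extending a walk by one step gives, for $|k-k'|\le1$,
$$f_s(k)\ge f_{s-1}(k')+(z^k-z^{k'})^+.$$
Therefore
$$f_s(k)\ge f_{s-1}(k')\quad\text{and}\quad g_s(k)\ge g_{s-1}(k').\tag{6}$$
Since $g_0=0$, we also have $0\le g_s(k)\le f_s(k)\le\Phi(z)$ for $s\le h$.

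Write $s(j)=\lfloor(j-1)/\delta\rfloor$. For $0<\theta\le\Phi(z)$, put
$$a^k=\big|\{j\in J:f_{s(j)}(k)<\theta\}\big|,\qquad b^k=\big|\{j\in J:g_{s(j)}(k)<\theta\}\big|.$$
By (6), both sets are initial segments of $J$, and clearly $a^k\le b^k$. If $j=a^k>\delta$, then $s(j-\delta)=s(j)-1$, and (6) gives $a^{k\pm1}\ge a^k-\delta$. This inequality is trivial if $a^k\le\delta$. The same argument applies to $b^k$, so we have a window.

Let $t^\theta\in T$ be the restriction of $t$ to this window. Column $j$ lies in the window at $k$ exactly when $g_{s(j)}(k)<\theta\le f_{s(j)}(k)$, which is an interval of length $z^k$. Hence
$$z\circ t=\int_0^{\Phi(z)}t^\theta\,d\theta\ \in\ \Phi(z)\operatorname{conv}T.$$

For the second claim, take a walk attaining (5) and consider the beamlets
$$p_s=(1,\,1+s\delta,\,k_s),\qquad s=0,\dots,h.\tag{7}$$
By (4), $F$ and $G$ are nondecreasing along this sequence. Every trajectory therefore opens a consecutive set of the $p_s$. It follows that the convex, positively homogeneous function
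$$\psi(w)=w_{p_0}+\sum_{s=1}^h(w_{p_s}-w_{p_{s-1}})^+$$
is at most one on $\operatorname{conv}T$. When $t$ is fully open, $\psi(z\circ t)=\Phi(z)$. □

### 3.2 The Exact Ratio

**Proposition 3.2** *We have*
$$P^0\subseteq P\subseteq(1+\kappa)P^0.$$
*For all $m,n,\delta,\Delta,\bar M$ and $|K|\ge2$, the factor $1+\kappa$ is best possible. In particular, $P=P^0$ if and only if $n\le2\delta$.*

*Proof.* The first inclusion is clear. The value of a walk in (5) is its first weight plus its total ascent, which equals its last weight plus its total descent. A walk with $h$ steps has at most $\lfloor h/2\rfloor=\tau$ ascending steps or at most $\tau$ descending steps. Thus the weights of any plan satisfy
$$\Phi(z)\le\bar M+\tau\Delta=(1+\kappa)\bar M.$$
The second inclusion follows from Proposition 3.1 and $0\in T$.

For sharpness, let a walk alternate between two consecutive control points, starting at $k_0$. Give the beamlet $p_s$ of (7) the coefficient $(-1)^s$ for $0\le s\le2\tau$, and give all other beamlets the coefficient zero. Call this objective $c^*$.

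The open $p_s$ are always consecutive, so the maximum of $c^*$ over $P^0$ is $\bar M$. The fully open plan with weight $\bar M$ at $k_0$ and $\bar M-\Delta$ elsewhere has value
$$(\tau+1)\bar M-\tau(\bar M-\Delta)=(1+\kappa)\bar M.\qquad\square$$

Thus $(1+\kappa)P^0$ is a relaxation of $X$ with $O(mn|K|)$ variables and constraints, and its gap is at most $1+\kappa$. We compare it with the relaxations of [1], applied to (LIN) by deleting the dose constraints and changing the objective.

**Proposition 3.3** *For $|K|=2$ and the objective $c^*$, the LP relaxation of [1] and each of the three Lagrangian duals of [1, Section 4.1] exceed the optimum of (LIN) by a factor of at least $(\tau+1)/(2+2\kappa)$. This is unbounded as $\tau$ grows with $\kappa$ fixed.*

*Proof.* Let the leaf-pair variables of [1] be the average of the stationary fully open trajectory and a stationary closed one. Let both weights be $\bar M/2$. Let all fluences be $\bar M/2$ at $k_0$ and zero at the other control point.

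At $k_0$, this point is the average of "open with weight $\bar M$" and "closed with weight zero". At the other control point, it is the average of "open with weight zero" and "closed with weight $\bar M$". It therefore satisfies the linearization constraints, as well as the leaf and weight constraints.

The first and third Lagrangian schemes separate the leaf variables from the continuous ones, and the second separates the control points. In each case, our point lies in the convex hull of the subproblem's feasible set and satisfies the dualized constraints. All four bounds are therefore at least its value, $(\tau+1)\bar M/2$. The optimum is $(1+\kappa)\bar M$ by Proposition 3.2. □

## 4. Solution Methodologies

### 4.1 Constant-Weight Methods

**Proposition 4.1**

*(a) The best plan of constant weight $\bar M$ is found by one minimum cut, and is a $(1+\kappa)$-approximation for (LIN).*

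*(b) One linear program of polynomial size gives a $(1+\kappa)$-approximation for (LOAD) that uses only constant-weight arcs. If this program is infeasible, or its value exceeds $1+\kappa$, then no single plan meets the dose limits.*

*Proof.* Part (a) follows from Propositions 2.1 and 3.2.

For (b), replace the upper bound 1 in (3) by $\Lambda\bar M$. Minimize $\Lambda$ subject to (3), (4) and the dose limits on $\bar z=F-G$. The level sets of a solution give polynomially many constant-weight arcs of total weight $\Lambda\bar M$, that is, of load $\Lambda$. Conversely, any solution of (LOAD) with load $\Lambda'$ has fluence in $\Lambda'P\subseteq(1+\kappa)\Lambda'P^0$. □

Constant weights can lose the full factor $1+\kappa$ even in (ZERO). Let $\kappa$ and $q$ be positive integers, with $\delta=\Delta=1$, one row, $n=2\kappa q+1$ and $K=\{0,\dots,q\}$. Block the whole row at control point $q$. At control point 0, put coefficient one on the columns $1+2sq$, for $s=0,\dots,\kappa$.

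A plan of constant positive weight is closed at $q$. It opens at most $2q$ columns at control point 0, and so earns at most $q$. The fully open plan with $z^k=q-k$ earns $(1+\kappa)q$.

### 4.2 An Improved Algorithm for Zero Dose Limits

The gain in this example comes from a slow ramp, and slow ramps can be enumerated. Fix $0<\varepsilon\le\frac12$ and put
$$\sigma=\lceil n/\delta\rceil,\qquad R=\big\lceil(\sigma+2\lceil q\rceil)/\varepsilon\big\rceil,\qquad\rho=\lfloor R/(\varepsilon q)\rfloor+2.$$
Since $\sigma\le2\tau+2$ and $q\ge1$, we have $\rho=O((1+\kappa)/\varepsilon^2)$.

For a *shift* $s\in\{0,\dots,R-1\}$, call $k$ a *pause point* if $(k-s)\bmod R<\sigma$. The maximal intervals of other control points are the *blocks*. For $S\subseteq K$, define
$$z_S^k=\min\{\bar M,\ \Delta\operatorname{dist}(k,K\setminus S)\},$$
where the distance to the empty set is infinite.

**Algorithm 1** Constant weights versus slow ramps.

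1. Find the best feasible plan of constant weight $\bar M$.
2. For each shift, do the following.
   - In each block, enumerate the subsets $S$ that are unions of at most $\rho$ intervals.
   - For each $S$, find the best trajectory for the weights $z_S$ that closes all blocked beamlets at the control points of $S$.
   - Keep the best solution in each block, and join these solutions with weight zero at the pause points.
3. Return the best plan found.

If $R>|K|+\sigma$, some shift has no pause points in $K$, and we use only that shift.

The joining step is always possible. To move a leaf from $x$ to $x'$, place it at $\operatorname{med}(x-u\delta,\,x',\,x+u\delta)$ after $u$ steps. This rule satisfies (2), preserves (1) because it is monotone in $(x,x')$, and reaches $x'$ within $\sigma$ steps.

**Proposition 4.2** *For fixed $\varepsilon$ and bounded $\kappa$, Algorithm 1 runs in polynomial time and approximates (ZERO) within*
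$$\max\{1,\kappa+\tfrac12\}+3\varepsilon.$$

*Proof.* There are polynomially many shifts and blocks, and $(|K|+1)^{O(\rho)}$ subsets per block. Each subset takes one minimum cut.

Let $(z,t)$ be an optimal plan. Let $C$ be the value found in Step 1, and $\mathrm{ALG}$ the value returned. If $z$ has no zero, then $t$ avoids $B$ and Step 1 is optimal. Otherwise, let $e_k$ be the distance from $k$ to the nearest zero of $z$, so that
$$z^k\le\Delta\min\{e_k,q\}.\tag{8}$$
A *run* is a maximal interval on which $z>0$. Call it *short* if it has fewer than $\varepsilon q$ control points, and *long* otherwise. Split the optimal value accordingly as $\mathrm{OPT}=A_{\rm short}+A_{\rm long}$.

*Long runs.* Fix a shift and a block, and let $S$ be the intersection of the block with the long runs. Then $S$ is a union of at most $\rho$ intervals. The trajectory $t$ is admissible for $S$, because $z>0$ on $S$.

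Let $k\in S$ be at distance at least $q$ from all pause points. The nearest point of $K\setminus S$, if there is one, is a pause point or a zero of $z$. In all cases $z_S^k\ge z^k$. A given $k$ fails the distance condition for at most $\sigma+2\lceil q\rceil\le\varepsilon R$ shifts. Since $c\ge0$, averaging over the shifts gives
$$\mathrm{ALG}\ge(1-\varepsilon)A_{\rm long}.\tag{9}$$
A shift without pause points loses nothing, so (9) also holds when only that shift is used.

If $\varepsilon q\le1$, there are no short runs, and (9) proves the proposition. Assume from now on that $\varepsilon q>1$.

*Short runs, together with half of the long ones.* Let $p=\delta\lfloor\varepsilon q\rfloor\ge1$. Choose an interval of integers $\Theta\supseteq[1-p,\,n-1+p]$ with
$$|\Theta|=\max\{n-1+2p,\ \lceil\delta q\rceil\}.$$
For $\theta\in\Theta$, let $t^\theta$ be the restriction of $t$ to the window $a^k=\theta-\delta e_k$, $b^k=\theta+\delta e_k$. This trajectory is closed wherever $z^k=0$, and elsewhere it opens only beamlets that $t$ opens. It therefore avoids $B$, and $\bar M\,c\cdot t^\theta\le C$.

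Suppose $z^k>0$. Column $j$ lies in the window at $k$ exactly when
$$\theta\in[\,j-\delta e_k,\ j-1\,]\cup[\,j,\ j+\delta e_k-1\,].\tag{10}$$

- On a short run, $\delta e_k\le p$, so all of (10) lies in $\Theta$. This gives $2\delta e_k\ge2\delta z^k/\Delta$ values of $\theta$.
- On a long run, use the fact that $j-1,j\in\Theta$. Either one of the two halves of (10) lies in $\Theta$, or (10) contains $\Theta$. By (8), this gives at least $\min\{\delta e_k,\delta q\}\ge\delta z^k/\Delta$ values.

Summing $c\cdot t^\theta$ over $\Theta$ yields
$$A_{\rm short}+\tfrac12A_{\rm long}\ \le\ \frac{|\Theta|}{2\delta q}\,C\ \le\ \big(\max\{\kappa,\tfrac12\}+2\varepsilon\big)\,C.\tag{11}$$
The last step uses $(n-1)/(2\delta)<\tau+1$, $\ p\le\varepsilon\delta q$ and $1/q<\varepsilon$.

By (9), $\frac12A_{\rm long}\le(\frac12+\varepsilon)\mathrm{ALG}$. Adding this to (11), and using $C\le\mathrm{ALG}$, completes the proof. □

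**Corollary 4.1** *(ZERO) has a polynomial-time approximation scheme when $\kappa\le\frac12$, and also when $n/\delta$ is bounded.*

*Proof.* The first case is immediate. If $n/\delta$ is bounded, so are $\tau$ and $\kappa$. If moreover $\kappa>\frac12$, then $q<2\tau$ is bounded, and there are no short runs once $\varepsilon$ is small enough. □

## 5. Hardness Results

We use the following theorem of Dinur, Guruswami, Khot and Regev [5] (Lemmas 4.2 and 4.3 in the arXiv version). A set of vertices in a hypergraph is *independent* if it contains no edge.

> For every $\eta>0$ there is an integer $\nu$ such that, for $\nu$-uniform hypergraphs with nonnegative vertex weights summing to one, it is NP-hard to distinguish the following cases. **Yes:** some independent set has weight at least $1-\eta$. **No:** every independent set has weight at most $\eta$.

**Proposition 5.1** *Fix a rational $\kappa>\frac12$ and a constant $1\le\alpha<\kappa+\frac12$. On instances with this value of $\kappa$ and with interleaf constraints, it is NP-hard to approximate each of (ZERO), (LIN) and (LOAD) within $\alpha$. This holds with $\delta=\Delta=1$ and, for (ZERO) and (LOAD), with two voxels.*

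In the reduction, each vertex has a control point, and the vertex is selected by giving that control point positive weight. Rewards are arranged along a staircase of rows. If all vertices of an edge are selected, the interleaf constraints allow only one step of each staircase to collect its reward.

*Proof.* Fix a small $\eta>0$ with $\eta<\min\{1,2\kappa-1\}$. Take a hypergraph as above, with vertices $1,\dots,N$, weights $w_x$, and $E\ge1$ edges.

**The machine.** Put
$$W=2N,\qquad Q=E\nu,\qquad\Gamma=E(Q+1)W,\qquad H=\lceil\kappa\rceil.$$
Let $q$ be the least integer with $q\ge(H(\Gamma+1)+1)/\eta$ for which $\kappa q$ is an integer. Set $\delta=\Delta=1$, $\bar M=q$ and $n=2\kappa q+1$. This machine has the required $\kappa$. Define
$$\lambda=\lfloor(n-q-2)/H\rfloor-\Gamma,\qquad\beta_s=q+2+s(\Gamma+\lambda)\quad(0\le s\le H).$$
Then
$$\beta_H\le n,\qquad\lambda\le2q,\qquad H\lambda\ge(2\kappa-1-\eta)q>0.\tag{12}$$
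For $s\ge1$, *segment* $s$ is the set of columns $(\beta_s-\lambda,\beta_s]$.

Let $K=\{0,\dots,q+W-1\}$, and assign to vertex $x$ the control point $k(x)=q+2x-2$. Call the control points $k\ge q$ *late*. A leaf moves at most $W-1$ columns between any two late control points.

**The rows.** Each vertex $x$ has a group of consecutive rows. The group contains *reward rows* numbered $0,\dots,H$ from top to bottom, with $Q$ *link rows* between each two successive reward rows. Successive groups are separated by one further row. All coefficients are zero and all beamlets are unblocked, except as follows.

- In reward row 0, at control point 0, columns 1 and 2 have coefficient $w_x$, and column 3 is blocked.
- In reward row $s\ge1$, at $k(x)$, the columns of segment $s$ have coefficient $w_x$, and all other columns are blocked. At $k(x)+1$, the whole row is blocked.
- For the link rows below reward row $s<H$, put $\pi_a=\beta_s+a(Q+1)W$ for $0\le a\le E$, so that $\pi_E=\beta_{s+1}-\lambda$. For each edge $a\in\{1,\dots,E\}$, list its vertices with period $\nu$ as $x_{a,1},\dots,x_{a,Q}$. In link row $u$, block the column
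$$j_{a,u}=\pi_{a-1}+uW$$
at control point $k(x_{a,u})$. Note that $\pi_{a-1}<j_{a,u}<\pi_a$.

This is an instance of (ZERO) of polynomial size.

**The Yes case.** Let $S$ be independent, with weight at least $1-\eta$. Put $z^k=q-k$ for $k<q$, put $z^{k(x)}=1$ for $x\in S$, and give all other late control points weight zero.

All leaves are stationary. Separating rows are fully open. Reward row 0 opens columns 1 and 2, and reward row $s\ge1$ opens segment $s$.

For each edge $a$, choose $u_a\in((a-1)\nu,\,a\nu]$ with $x_{a,u_a}\notin S$. In link row $u$, place the right leaf at $\pi_a$, where $a=|\{a':u_{a'}\le u\}|$. Place the left leaf at the position of the right leaf of the row above. Within a group, each row now begins where the previous one ends, so (1) holds.

Beyond column $\pi_0$, link row $u_a$ opens exactly $(\pi_{a-1},\pi_a]$, and the other link rows open nothing. The only blocked beamlet opened in link row $u_a$ is at $k(x_{a,u_a})$, where the weight is zero. Reward rows open blocked beamlets only at $k(x)+1$, where the weight is also zero. The plan is therefore feasible, and by (12) its value is at least
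$$Y=2q+(1-\eta)(2\kappa-1-\eta)q.\tag{13}$$

**The No case.** Take any feasible plan. We first show that each reward row of group $x$ earns at most $2qw_x$. This is clear for row 0. For the other reward rows there are two possibilities.

- If $z^{k(x)+1}>0$, the row is closed at $k(x)+1$, so it has at most two open columns at $k(x)$.
- If $z^{k(x)+1}=0$, then $z^{k(x)}\le1$, so the row earns at most $\lambda w_x\le2qw_x$.

Let $S=\{x:z^{k(x)}>0\}$. For $x\notin S$, only reward row 0 of group $x$ can earn anything. If $S$ is independent, the total value is thus at most
$$2q(1+H\eta).\tag{14}$$

Suppose instead that $S$ contains edge $a$. We show that at most one reward row earns anything in each group $x\in S$. The total is then at most $2q$, so the bound (14) again holds. For $s<H$, consider the statement

> $(*_s)$ At some late control point, the first link row below reward row $s$ has its left leaf at a position at most $\beta_s$.

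If reward row $s<H$ earns something, then $(*_s)$ holds. For $s\ge1$, the right leaf of that row is at most $\beta_s$ at $k(x)$, and (1) applies. For $s=0$, its right leaf is at most 2 at control point 0. The left leaf of the next row is then at most 2 at that control point, and at most $q+2=\beta_0$ at control point $q$.

Now assume $(*_s)$. We claim that the left leaf of link row $u$ is less than $j_{a,u}$ at every late control point. For $u=1$, it is at most $\beta_s+W-1<j_{a,1}$.

Suppose the claim holds for $u$. The weight at $k(x_{a,u})$ is positive, so column $j_{a,u}$ is closed there. As the left leaf is less than $j_{a,u}$, so is the right leaf. By (1), the left leaf of the next row is less than $j_{a,u}$ at this control point. Hence it is less than $j_{a,u}+W$ at every late control point, which completes the induction.

For $u=Q$, the same step shows that the left leaf of reward row $s+1$ at $k(x)$ is less than
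$$j_{a,Q}+W=\pi_a\le\beta_{s+1}-\lambda.$$
Column $\beta_{s+1}-\lambda$ is blocked there, and $z^{k(x)}>0$. So the right leaf is also less than $\beta_{s+1}-\lambda$. Reward row $s+1$ therefore earns nothing, and $(*_{s+1})$ holds if $s+1<H$. It follows that no reward row below the first earning one earns anything.

**Conclusion.** The ratio of (13) to (14) tends to $\kappa+\frac12$ as $\eta\to0$. This proves the result for (ZERO). One target voxel with dose coefficients $c$ suffices, together with one voxel at risk whose coefficients are the indicator of $B$.

For (LIN), replace the coefficient of each blocked beamlet by $-(1+q\|c\|_1)$. For a fixed trajectory, the weights range over an integral polytope defined by difference constraints. Some optimal plan therefore has integer weights. Such a plan has negative value if it irradiates a blocked beamlet, so the optimum equals that of (ZERO).

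For (LOAD), require dose $Y$ at the target voxel and zero at the other voxel. In the Yes case, load at most one suffices. In the No case, every arc with a positive multiplier is feasible for (ZERO), so the load is at least the ratio of (13) to (14). □

The barriers in this proof depend on the interleaf constraints. Without them, the lower bound that we can prove is smaller, but still linear in $\kappa$.

**Proposition 5.2** *Let $\gamma=1-1/\sqrt2$ and fix a rational $\kappa>\frac12$. When interdigitation is allowed, it is NP-hard to approximate each of (ZERO), (LIN) and (LOAD) within any constant below $1+\gamma(\kappa-\frac12)$.*

The proof is in the appendix.

## 6. Conclusions

In the model of [1], varying the fluence weight enlarges the convex hull of deliverable fluences by a factor of exactly $1+\kappa$. Once there are two control points, this factor does not depend on the length of the arc, the number of rows, or the interleaf constraints.

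Under zero dose limits and interleaf constraints, for fixed rational $\kappa>\frac12$, polynomial-time computation can improve the guarantee from $\kappa+1$ to any constant above $\kappa+\frac12$, and to none below it unless P = NP. This is a worst-case statement over growing machines. It does not predict the behavior of clinical dose matrices.

Three questions remain open. For (LIN) and (LOAD), our bounds differ by $\frac12$ when $\kappa>\frac12$, and we give no lower bound when $\kappa\le\frac12$. With interdigitation, the correct coefficient of $\kappa$ is unknown. Finally, Proposition 4.1 controls the total weight of the arcs, and a version that uses only a few arcs would be more useful in practice.

## APPENDIX

### Detailed Technical Results

*Proof of Proposition 5.2.* We use the following consequence of the 2-to-2 games theorem, whose proof was completed in [7]. For every $\eta>0$, it is NP-hard to distinguish graphs with an independent set of weight at least $\gamma-\eta$ from graphs in which every independent set has weight at most $\eta$. The vertex weights $w_x$ again sum to one.

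Given such a graph on $N$ vertices, let $W=2N$. Let $q$ be the least integer with $q\ge W/\eta$ for which $\kappa q$ is an integer. Define $\delta,\Delta,\bar M,n,K$ and $k(x)$ as in Proposition 5.1, with $\eta<1$ small enough that $n>q+2W$.

Use one row for each vertex $x$. Put coefficient $w_x$ on columns 1 and 2 at control point 0, and on all columns $j>q+2W$ at $k(x)$. Block the whole row at $k(x)+1$, and at $k(y)$ for every neighbor $y$ of $x$.

In the Yes case, let $S$ be the independent set, and use the weights from the Yes case of Proposition 5.1. The rows of $S$ stay fully open. Every other row opens columns 1 and 2 at control point 0, and is closed at position 1 afterwards. This plan is feasible, and its value is at least
$$2q+(\gamma-\eta)(n-q-2W).$$

In the No case, take any feasible plan. Call row $x$ *pinned* if the weight is positive at some control point where the row is blocked. A pinned row is closed at a late control point. If it earns at control point 0, its left leaf starts at a position at most 1, so it closes at a position at most $q+W$. It then cannot open a column beyond $q+2W$ at $k(x)$. Thus a pinned row earns at no more than one control point.

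At control point 0, any row earns at most $2qw_x$. At $k(x)$, a pinned row has at most two open columns if $z^{k(x)+1}>0$. Otherwise it has weight at most one and at most $2W\le2q$ open columns. Hence every pinned row earns at most $2qw_x$.

The vertices whose rows are not pinned and which have $z^{k(x)}>0$ form an independent set. For them, $z^{k(x)+1}=0$, and so $z^{k(x)}\le1$. The total value is therefore at most $2q+\eta n$.

As $\eta\to0$, the ratio of the two bounds tends to $1+\gamma(\kappa-\frac12)$. The transfers to (LIN) and (LOAD) are the same as in Proposition 5.1. □

The proof works for any $\gamma$ for which this independent set gap is NP-hard. In particular, the result announced in [11] would give $\gamma=\frac13$.
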